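# THE CUBISM ALGORITHM FOR NEAR-OPTIMAL SUBSPACE IDENTIFICATION VIA PAIRED COMPARISONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many paired comparisons are needed to identify exactly which of $K$ known $r$-dimensional subspaces contains an unknown point, and to localize that point to accuracy $\varepsilon$. Nothing is assumed about the angles between the subspaces or the ambient dimension. Up to factors polylogarithmic in $r$, the worst-case answer is $r\log(1/\varepsilon)+h\log K$. Here $h$ is the largest number of subspaces needed to express an intersection of members of the family. Disjoint subspaces have $h\le 2$, so $r$ and $\log K$ enter additively, whereas previous angle-free bounds involve their product. Our algorithm examines the point through a sequence of rescalings that is chosen adaptively yet has a short description. A tensor product construction gives the lower bound and shows that one logarithmic factor is unavoidable even for disjoint subspaces.

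***Index Terms***— Paired comparisons, union of subspaces, one-bit measurements, point location, query complexity

## 1. INTRODUCTION

A *paired comparison* reports which of two items is closer to an unknown point $\boldsymbol w$. The number of comparisons needed to localize $\boldsymbol w$ is governed by the dimension of the space in which it lies [1–3]. Canal et al. [4] proposed exploiting a *union of subspaces* $S_1\cup\dots\cup S_K$ by first identifying the subspace that contains $\boldsymbol w$ and then searching within it. Their PICASSO algorithm completes the first phase with $O(K\log(K/\delta))$ comparisons and error probability $\delta$. Its response model postulates that an item in the correct subspace usually beats any item outside it. This leaves open what identification costs when responses follow actual distances and the subspaces may be arbitrarily close together.

If the compared items must lie in the union, a cost linear in $K$ is unavoidable. For example, take the coordinate axes and let $\boldsymbol w$ be a standard basis vector. A comparison between points on two axes then has the same answer for the other $K-2$ targets. We therefore allow the items to be synthesized, as in [5], so that a comparison is an adaptive one-bit linear measurement.

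For subspaces of dimension $r$, about $r+\log K$ *real-valued* measurements embed the union stably [6]; see [7] for the related classification problem. One-bit methods can reduce the localization error exponentially fast [8], but no fixed accuracy determines the subspace. The best angle-free bound we know of comes from point location [9, 10]. Hopkins, Kane, Lovett, and Mahajan [10] locate a point among $K$ hyperplanes in $\mathbb R^d$ with $O(d\log^2 d\,\log K)$ noiseless sign queries. After a random projection, this identifies the subspace with $O(r\log^2 r\,\log K)$ comparisons. Each bit of the label then costs as much as a new localization in $r$ dimensions.

Our main contribution is to show that the cost per bit depends on how the subspaces intersect, and only polylogarithmically on their dimension. A family has *breadth* at most $h$ if every intersection of its members is already the intersection of at most $h$ of those members. We may always take $h\le r+1$. Disjoint subspaces, which meet pairwise only at the origin [11], have $h\le2$. Signals with $s$ active blocks have $h\le s+1$, whatever the block length.

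Our algorithm, **C**omparisons **U**sing **B**alanced **I**mages for **S**ubspace **M**embership (CUBISM), uses
$$O\big(r\log (2r)+h\log^6(2r)\,\log K\big)$$
noisy comparisons. Conversely, $\Omega\big(h\log\frac{2r}{h-1}\,\log K\big)$ comparisons are necessary in the worst case once $K$ exceeds a fixed power of $2r$.

Several ingredients come from earlier work. Rescaling to a balanced position goes back to [12–14] and was brought to point location in [9]. Restriction to a dense subspace, binary search on ratios, and reweighting followed by a vote all appear in [10]. Describing a vector through a few mispredicted quadratic forms is an idea of Aaronson [15]; we use the matrix multiplicative weights version [16, 17]. The new step is a multiscale rule that leaves so few possible sequences of rescalings that one localization pays for many of them.

## 2. THE CUBISM ALGORITHM

We state the response model and the main theorem, and then develop the three components of the algorithm.

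### 2.1. Probability model

Let $S_1,\dots,S_K\subset\mathbb R^D$ have dimension at most $r$ and breadth at most $h$, where $K\ge2$, $r\ge 1$, and $1\le h\le r+1$. We seek $I(\boldsymbol w)=\{i:\boldsymbol w\in S_i\}$. Any two points $\boldsymbol x,\boldsymbol x'\in\mathbb R^D$ may be compared, and the response $Y=0$ means that $\boldsymbol x$ is reported to be closer. Responses are independent, and for a known $\rho<1/2$,
$$
\mathbb P\big(Y(\boldsymbol x,\boldsymbol x')=0\big)\;
\begin{cases}
\ge 1-\rho, & \|\boldsymbol w-\boldsymbol x\|<\|\boldsymbol w-\boldsymbol x'\|,\\
=1/2, & \|\boldsymbol w-\boldsymbol x\|=\|\boldsymbol w-\boldsymbol x'\|,\\
\le\rho, & \|\boldsymbol w-\boldsymbol x\|>\|\boldsymbol w-\boldsymbol x'\|.
\end{cases}\tag{1}
$$
An angle-free result needs such a uniform bound on the error rate. Under the logistic law used within subspaces in [4], no bounded number of comparisons separates arbitrarily close targets.

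A comparison is a noisy sign of an affine function of $\boldsymbol w$, and the pair $(\boldsymbol a,-\boldsymbol a)$ probes $\langle\boldsymbol a,\boldsymbol w\rangle$. Upper bounds on the number of comparisons carry a factor $(1-2\rho)^{-2}$, which we suppress. All other implied constants are absolute. We use three standard facts.

- **(F1)** By Hoeffding's inequality, $O(\log(2/p))$ repetitions determine $\operatorname{sign}\langle\boldsymbol a,\boldsymbol w\rangle\in\{-,0,+\}$ with error probability at most $p$.
- **(F2)** Suppose a number lies in the interior of one of $n$ consecutive intervals, and each test against an endpoint errs independently with probability at most $1/10$. Binary search with backtracking [18] finds the interval in $O(\log(n/p))$ tests, with error probability at most $p$. Majority votes supply such tests.
- **(F3)** Any $n$ linear forms on $\mathbb R^d$ have at most $(2n+1)^d$ sign patterns.

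### 2.2. Algorithm overview

**Theorem 2.1.** *For every $\boldsymbol w\in\mathbb R^D$, CUBISM returns $I(\boldsymbol w)$ with probability at least $2/3$ using*
$$O\big(r\log(2r)+h\log^6(2r)\,\log K\big)$$
*paired comparisons.*

The bound involves neither the angles between the subspaces nor the distances from $\boldsymbol w$ to them. Taking the most frequent output of $O(\log(2/\delta))$ runs reduces the error probability to $\delta$. The proof occupies the rest of this section.

We first reduce to dimension $d=2r$. A Gaussian matrix $G\in\mathbb R^{d\times D}$ is almost surely injective on every $S_i+S_j$ and every $S_i+\mathbb R\boldsymbol w$. It therefore preserves all intersections, the breadth, and $I(\boldsymbol w)$. Since $\langle\boldsymbol a,G\boldsymbol w\rangle=\langle G^T\boldsymbol a,\boldsymbol w\rangle$, we may assume that $D=d$. Put
$$\ell=1+\lfloor\log_2d\rfloor,\qquad \kappa=\frac1{8h\ell},$$
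and let $L=2^J$ be the least power of two with $L\ge\max\{2,d/\ell^4\}$. Then $L\le d$, $L\ell^4=O(d)$, and $\kappa\ge1/(8d^2)$.

CUBISM (listed in Algorithm 1) runs in epochs. An epoch maintains a subspace $V$ believed to contain $\boldsymbol w$ and accepts $L$ *views*. A view consists of a linear map $A$ and an orthogonal projection $Q_i$ for each label $i$. A *tracker* uses comparisons to find a unit vector $\boldsymbol u$ nearly parallel to $A\boldsymbol w$, and label $i$ incurs the *loss* $\boldsymbol u^TQ_i\boldsymbol u\in[0,1]$. The average loss is at least $\kappa$, but a correct label incurs much less until $V\subseteq S_i$.

**Algorithm 1** CUBISM

```
F(i) ← 0 for every label i
for E = ⌈8 ln K / (κL)⌉ epochs do
    Set μ(i) ∝ exp(−F(i)) and V ← R^d, and restart the tracker
    Run BLOCK(J, μ), which accepts L views
    Add to F(i) the total loss of label i in these views
    Mark every label i with V ⊆ S_i
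end for
Return the labels marked in more than κE/32 epochs
```

If a view is needed when $V$ lies in every $S_i$, the epoch ends early. Every label is then marked and receives total loss $L$ for that epoch.

### 2.3. Balanced views

Write $\Pi(T)$ for the orthogonal projection onto $T$. The first lemma is a variant of the scaling theorems in [12–14], and we include a proof.

**Lemma 2.2.** *Let $\mu$ be a probability vector, and let $T_i\subset\mathbb R^k$ be subspaces with $\sum_i\mu_i\dim(T_i\cap W)\le\sigma\dim W$ for every subspace $W$. For each $\theta>\sigma$ there is an invertible $B$ with $\sum_i\mu_i\Pi(BT_i)\preceq\theta I$.*

*Proof.* Let the columns of $O_i$ be a basis of $T_i$, omitting the terms with $T_i=0$. For $M\succ0$ define
$$\Phi(M)=\sum_i\mu_i\ln\det(O_i^TMO_i)-\theta\ln\det M+\operatorname{tr}M .$$
At a minimizer $M=B^TB$, the equation $B\,\nabla\Phi(M)B^T=0$ reads $\sum_i\mu_i\Pi(BT_i)=\theta I-BB^T$. It remains to show that a minimizer exists.

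Take a minimizing sequence, with eigenvalues $\lambda_1\le\dots\le\lambda_k$, whose orthonormal eigenbases converge to $\boldsymbol v_1,\dots,\boldsymbol v_k$. Put $W_j=\operatorname{span}(\boldsymbol v_1,\dots,\boldsymbol v_j)$, and let $D_i$ be the set of $j$ at which $\dim(T_i\cap W_j)$ increases. In this basis, the last nonzero coordinate of any nonzero vector of $T_i$ has its index in $D_i$. The square matrix with rows $\boldsymbol v_j^TO_i$, $j\in D_i$, is therefore nonsingular. By the Cauchy–Binet formula, there is $c>0$ such that eventually $\det(O_i^TMO_i)\ge c\prod_{j\in D_i}\lambda_j$ for all $i$.

Let $p_j=\mu\{i:j\in D_i\}$. By hypothesis, the partial sums of $p_j-\sigma$ lie in $[-\sigma k,0]$. Summation by parts gives $\sum_j(p_j-\sigma)\ln\lambda_j\ge-\sigma k\max\{0,\ln\lambda_k\}$. Hence
$$\Phi(M)\ge\ln c-\sigma k\max\{0,\ln\lambda_k\}+\sum_j\big(\lambda_j-(\theta-\sigma)\ln\lambda_j\big).$$
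All eigenvalues thus stay in a compact subset of $(0,\infty)$, and a subsequence converges to a minimizer. □

The next lemma is where breadth enters.

**Lemma 2.3.** *Let $\mu$ be a positive probability vector, and let $V$ be a subspace that is not contained in every $S_i$. There are $k\le d$, a matrix $A\in\mathbb R^{k\times d}$ with $AV\ne0$, and orthogonal projections $Q_1,\dots,Q_K$ on $\mathbb R^k$ such that*
$$\sum_i\mu_iQ_i\succeq\kappa I,\qquad Q_iA(S_i\cap V)=0\ \text{ whenever }V\not\subseteq S_i.\tag{2}$$

*Proof.* Set $Q_i=I$ when $V\subseteq S_i$, and condition $\mu$ on the other labels. For these, let $U_i\neq0$ be the orthogonal complement of $S_i\cap V$ in $V$. Any sum of the $U_i$ equals the sum of at most $h$ of its terms. For a nonzero subspace $Z\subseteq V$, define
$$\sigma(Z)=\frac1{\dim Z}\sum_i\mu_i\dim(U_i\cap Z).$$

Some class $\{i:2^a\le\dim U_i<2^{a+1}\}$ has mass at least $1/\ell$. Draw $2h+1$ independent labels from $\mu$ conditioned on this class. At most $h$ of their subspaces fail to lie in the sum of the others. By symmetry, the first lies in the sum of the remaining $2h$ with probability above $1/2$. Some value $Z_0$ of this sum therefore contains $U_i$ for members of the class of total mass at least $1/(2\ell)$. Since $\dim Z_0\le h2^{a+1}$, we have $\sigma(Z_0)\ge2\kappa$.

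Choose $Z$ to maximize $\sigma=\sigma(Z)$, and identify it isometrically with $\mathbb R^k$. Apply Lemma 2.2 to $T_i=U_i\cap Z$ with $\theta=\sigma+\kappa/k$, and put $Q_i=\Pi(BT_i)$. The matrix $\sum_i\mu_iQ_i$ has trace $\sigma k$ and eigenvalues at most $\theta$. Its least eigenvalue is thus at least $\sigma-\kappa\ge\kappa$.

Finally, let $A=B^{-T}\Pi(Z)$. For $\boldsymbol v\in S_i\cap V$ and $\boldsymbol t\in T_i$ we have $\langle A\boldsymbol v,B\boldsymbol t\rangle=\langle\boldsymbol v,\boldsymbol t\rangle=0$. □

We fix one such view for each pair $(V,\mu)$.

### 2.4. Choosing views from few bits

It would be natural to reweight the labels by their exact losses after every view. The next view could then depend on fine details of $\boldsymbol w$ and require a new localization. Algorithm 2 instead reweights by coarse estimates of the losses.

Each accepted view $t$ carries a symmetric matrix $H_t$, initially zero. For a set $\mathcal B$ of accepted views, define the actual and estimated losses
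$$f(i)=\sum_{t\in\mathcal B}\boldsymbol u_t^TQ_{t,i}\boldsymbol u_t,\qquad 
\hat f(i)=\sum_{t\in\mathcal B}\frac{\operatorname{tr}(e^{H_t}Q_{t,i})}{\operatorname{tr}e^{H_t}}.$$
Set $\gamma=1/(4J)$ and
$$g_j=\frac\kappa2(2-4\gamma)^j,\qquad \Delta_j=\gamma\max\{1,g_j\},\qquad \eta_j=e^{-\tau_j}=\frac{\gamma g_j}2e^{-2g_j}.$$
Then $g_j\ge \kappa/2$, $g_J\ge\kappa L/4$, and $\Delta_j\le\tau_j\le 2g_j+O(\ell)$.

When $|\mathcal B|=2^j$, call label $i$ *misjudged* if
$$\min\{f(i),\hat f(i)\}\le\tau_j\quad\text{and}\quad|f(i)-\hat f(i)|>\Delta_j .$$
Both $f(i)$ and $\hat f(i)$ are linear in $(Q_{t,i})_{t\in\mathcal B}$. As the $\boldsymbol u_t$ and $H_t$ vary, the possible sets of misjudged labels are therefore Boolean combinations of four halfspaces in dimension at most $Ld^2$. These sets have VC dimension $O(Ld^2)$.

By the $\varepsilon$-net theorem [19], some list of $O(Ld^2\eta_j^{-1}\log(2/\eta_j))$ labels meets every such set of $\mu$-mass at least $\eta_j$. We fix this *test list* as a function of $j$, $\mu$, and the views in $\mathcal B$ alone.

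**Algorithm 2** The recursion within an epoch

```
BLOCK(0, μ):
    repeat
        Take the view (A, Q_1, ..., Q_K) for (V, μ)
        Ask the tracker whether Aw = 0; if so, V ← V ∩ ker A
    until the tracker reports Aw ≠ 0
    Accept it as the next view t, get u_t from the tracker, set H_t ← 0

BLOCK(j + 1, μ):
    Run BLOCK(j, μ), and define f and f̂ from the views it accepted
    while the test list contains a misjudged label i do
        s ← sign(f(i) − f̂(i)) · Δ_j / (4τ_j)
        H_t ← H_t + s Q_{t,i} for each of these views t, and recompute f̂
    end while
    Set μ'(i) ∝ μ(i) exp(−min{f̂(i), τ_j})
    Run BLOCK(j, μ')
```

**Lemma 2.4.** *Fix the initial distribution $\mu$ of an epoch. Whatever answers and unit vectors the tracker supplies, the following hold.*

*(a) The total losses $f_{\rm tot}$ in the epoch satisfy $\sum_i\mu_ie^{-f_{\rm tot}(i)}\le e^{-\kappa L/4}$.*

*(b) At most $2d$ views are tried. A record of $O(d\ell)$ bits determines these views and which of them are accepted.*

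*Proof.* We begin with (b), which also shows that the loops terminate. Each rejected view lowers $\dim V$, so at most $L+d$ views are tried. Record the answer to every zero test, the end of every while loop, and the sign and list position used in every update. From this record we can reconstruct each $V$, $H_t$, and $\mu'$, and hence each view. An update at level $j$ takes $O(\tau_j+\ell)$ bits, and everything else takes $O(d)$ bits in total.

To bound the updates, consider the following sum over the views accepted so far:
$$\Psi=\sum_t\big(\ln\operatorname{tr}e^{H_t}-\boldsymbol u_t^TH_t\boldsymbol u_t\big)\ge0 .$$
Accepting a view raises $\Psi$ by at most $\ln d$. For an update, we use the Golden–Thompson inequality $\operatorname{tr}e^{H+sQ}\le\operatorname{tr}(e^He^{sQ})$ and the identity $e^{sQ}=I+(e^s-1)Q$. Drop the subscript $j$, and put $x=|f(i)-\hat f(i)|>\Delta$. Since $\hat f(i)\le\tau+x$ and $|s|\le1/4$, the change in $\Psi$ is at most
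$$(e^s-1)\hat f(i)-sf(i)\le-|s|x+s^2(\tau+x)\le-\frac{\Delta^2}{8\tau}.$$
At every level $(\tau+\ell)/\Delta=O(\ell^2)$. We thus record $O(\ell^4)$ bits per unit decrease of $\Psi$. The record has length $O(d+L\ell^5)=O(d\ell)$.

Part (a) is immediate if the epoch ends early. Otherwise we show by induction that the losses $f$ of any call $\mathrm{BLOCK}(j,\mu)$ satisfy $\mathbb E\,e^{-f}\le e^{-g_j}$, where $\mathbb E$ averages over $\mu$. For $j=0$ this follows from (2) and the bound $e^{-x}\le1-x/2$ on $[0,1]$.

For the inductive step, let $f$ and $f'$ be the losses of the two recursive calls, and again drop the subscript $j$. When the while loop ends, the misjudged labels have mass below $\eta$. Put $\hat\varphi=e^{-\min\{\hat f,\tau\}}$. Let $\varphi=\hat\varphi$ on misjudged labels and $\varphi=e^{-\min\{f,\tau\}}$ on the others. Then
$$e^{-\Delta}\le\varphi/\hat\varphi\le e^{\Delta},\qquad \mathbb E|\varphi-e^{-f}|\le2\eta .$$
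With $\psi=e^{-f'}$, the hypothesis for $\mu'$ says that $\mathbb E[\hat\varphi(1-\psi)]\ge(e^g-1)\mathbb E[\hat\varphi\psi]$. Consequently
$$\mathbb E\varphi\ge\big(1+e^{-2\Delta}(e^g-1)\big)\mathbb E[\varphi\psi]\ge e^{(1-2\gamma)g}\,\mathbb E[\varphi\psi].$$
For $g\ge1$, the last step uses $\Delta=\gamma g$. For $g<1$, it uses the convexity bound $1+a(e^g-1)\ge e^{ag}$ with $a=e^{-2\gamma}\ge1-2\gamma$. Since $\mathbb E\varphi\le e^{-g}+2\eta$, we obtain
$$\mathbb E\,e^{-f-f'}\le e^{-(2-2\gamma)g}+4\eta\le e^{-(2-2\gamma)g}(1+2\gamma g)\le e^{-(2-4\gamma)g}.$$
This completes the induction, and $g_J\ge\kappa L/4$ gives (a). □

### 2.5. Tracking the target

Because few sequences of views are possible, one small set of candidates approximates $\boldsymbol w$ in all of them. Progress made in one view then carries over to the next. Let $\operatorname{dist}(\boldsymbol y,\boldsymbol y')$ be the sine of the angle between two nonzero vectors, which is a metric on lines.

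**Lemma 2.5.** *There is a tracker that uses $O(d\ell)$ comparisons per epoch and has the following property with probability at least $1-\kappa/100$. Every zero test is correct, and every accepted view satisfies $\operatorname{dist}(\boldsymbol u_t,A_t\boldsymbol w)\le\sqrt\kappa/4$.*

*Proof.* Let $q=d^C$, where $C$ is a large absolute integer, and put $s_0=\sqrt\kappa/8$. To test whether $A\boldsymbol w=0$, apply (F1) with $p=1/q$ to $\langle\boldsymbol\xi,A\boldsymbol w\rangle$ for a standard Gaussian vector $\boldsymbol\xi$.

*Candidates.* By Lemma 2.4(b), there are $2^{O(d\ell)}$ possible sequences of accepted views, including initial segments. For each sequence, consider the linear forms
$$\boldsymbol x\mapsto(A\boldsymbol x)_j-c\,(A\boldsymbol x)_{j'},\qquad c\in q^{-9}\mathbb Z\cap[-1,1],\tag{3}$$
for all its views $A$ and all coordinates $j,j'$. Choose one point for each sign pattern. Let $\mathcal C$ be the set of all points chosen for all sequences. By (F3), $\ln|\mathcal C|=O(d\ln q)$.

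If $A\boldsymbol x\ne0$, the signs of (3) determine a coordinate of largest magnitude, its sign, and the ratios of the other coordinates to it within $q^{-9}$. Thus, for every possible sequence, some $\boldsymbol z\in\mathcal C$ satisfies
$$\left\|\frac{A\boldsymbol z}{\|A\boldsymbol z\|}-\frac{A\boldsymbol w}{\|A\boldsymbol w\|}\right\|\le \sqrt d\,q^{-9}\le q^{-8}\tag{4}$$
simultaneously in all its views with $A\boldsymbol w\ne0$.

*Rounds.* Let $A$ be an accepted view and $\boldsymbol y=A\boldsymbol w/\|A\boldsymbol w\|$. In a round, draw independent standard Gaussian vectors $\boldsymbol\xi,\boldsymbol\xi'$ and put $R(\boldsymbol v)=\langle\boldsymbol\xi,\boldsymbol v\rangle/\langle\boldsymbol\xi',\boldsymbol v\rangle$. Find the sign of $\langle\boldsymbol\xi',\boldsymbol y\rangle$ by (F1). The query $A^T(\boldsymbol\xi-c\boldsymbol\xi')$ then compares $R(\boldsymbol y)$ with $c$. Use (F2) on $[-q^2,q^2]$ to obtain an estimate $\hat R$ to accuracy $q^{-3}$. Both steps are run with $p=1/q$.

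Delete every candidate $\boldsymbol z$ for which $R(A\boldsymbol z)$ is undefined or $|R(A\boldsymbol z)-\hat R|>2q^{-3}$. Deletions last for the whole epoch. Repeat until a round retains at least a fraction $1/d$ of the current candidates. Then return a unit vector within distance $s_0$ of $A\boldsymbol z$ for more than half of the remaining $\boldsymbol z$. If no such vector exists or no candidate remains, finish the epoch with arbitrary answers and no further comparisons.

*Cost.* Every round except the last in each view shrinks the candidate set by a factor of at least $d$. There are at most $L+1+\ln|\mathcal C|/\ln d=O(Cd)$ rounds. Each round and each zero test costs $O(\log q)$ comparisons, which gives the stated total.

*Correctness.* Consider a round with no earlier failure. Except with probability $O(1/q)$, (F1) and (F2) succeed, $\|\boldsymbol\xi\|,\|\boldsymbol\xi'\|\le q$, and $|\langle\boldsymbol\xi',\boldsymbol y\rangle|\ge1/q$. In this event $|\hat R-R(\boldsymbol y)|\le q^{-3}$. Every $\boldsymbol z$ satisfying (4) then has $|R(A\boldsymbol z)-R(\boldsymbol y)|\le4q^4q^{-8}\le q^{-3}$ and is retained. The representative of $\boldsymbol w$ for the current sequence has therefore survived every round so far, and the candidate set is nonempty.

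Now let $\boldsymbol y'$ be a unit vector with $\operatorname{dist}(\boldsymbol y',\boldsymbol y)=s>s_0$. Given $\boldsymbol\xi'$ and $\langle\boldsymbol\xi,\boldsymbol y\rangle$, the difference $R(\boldsymbol y')-R(\boldsymbol y)$ is Gaussian with standard deviation $s/|\langle\boldsymbol\xi',\boldsymbol y'\rangle|$. Hence
$$\mathbb P\big(|R(\boldsymbol y')-R(\boldsymbol y)|\le3q^{-3}\big)\le\frac{6q^{-3}\,\mathbb E|\langle\boldsymbol\xi',\boldsymbol y'\rangle|}{s\sqrt{2\pi}}\le\frac2{q^3s_0}.$$
By Markov's inequality, except with a further probability $4d/(q^3s_0)\le1/q$, the retained candidates at distance above $s_0$ make up less than a fraction $1/(2d)$ of those that entered the round.

After the last round in a view, a majority of the remaining $A\boldsymbol z$ are therefore within $s_0$ of $\boldsymbol y$. The required vector exists, and since two majorities intersect, it is within $2s_0$ of $\boldsymbol y$. The total failure probability is $O(Cd/q)$, which is below $\kappa/100$ for large $C$. □

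### 2.6. Proof of Theorem 2.1

Call an epoch *good* if the conclusion of Lemma 2.5 holds. By Markov's inequality, fewer than $\kappa E/32$ epochs are bad with probability at least $0.68$. Assume that this happens.

In a good epoch $\boldsymbol w\in V$ throughout. A label outside $I(\boldsymbol w)$ is thus marked only in bad epochs and is not returned.

By Lemma 2.4(a), every epoch, good or bad, multiplies $\sum_ie^{-F(i)}$ by at most $e^{-\kappa L/4}$. At the end, every label has
$$F(i)\ge\kappa LE/4-\ln K\ge\kappa LE/8 .$$
Let $i\in I(\boldsymbol w)$. In a good epoch that does not mark $i$, (2) gives $Q_{t,i}A_t\boldsymbol w=0$ in each accepted view, so
$$\boldsymbol u_t^TQ_{t,i}\boldsymbol u_t\le\operatorname{dist}(\boldsymbol u_t,A_t\boldsymbol w)^2\le\kappa/16 .$$
Such epochs contribute at most $\kappa LE/16$ to $F(i)$, and any other epoch contributes at most $L$. At least $\kappa E/16$ epochs are therefore bad or mark $i$. Hence $i$ is marked more than $\kappa E/32$ times and is returned.

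Finally, $E\le1+64h\ell^5\ln K/d$, so the number of comparisons is $O(d\ell E)=O(d\ell+h\ell^6\ln K)$. □

## 3. LOWER BOUND

We now show that the factor $h$ is necessary, together with a logarithm of the dimension.

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. If $2\le h\le r+1$ and $K\ge(2r)^C$, there are $K$ subspaces of dimension at most $r$, any $h$ of which meet only at the origin, for which*
$$c\,h\log\Big(\frac{2r}{h-1}\Big)\log K$$
*comparisons are necessary to name a subspace containing $\boldsymbol w$ with probability $2/3$ for every $\boldsymbol w$ in the union. This holds even if responses are noiseless and ties are reported.*

For disjoint subspaces the bound is $\Omega(\log (2r)\log K)$, so the rate $O(r+\log K)$ of real-valued sampling cannot be attained exactly. The construction hides many independent searches in a sum of tensor products. When $h=r=2$, it starts from the two rulings of a hyperbolic paraboloid, as does Chazelle's lower bound for convex partitions [20].

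*Proof.* Set
$$b=\lfloor h/2\rfloor,\quad m=1+\Big\lfloor\log_2\frac r{2b-1}\Big\rfloor,\quad n=bm,\quad D=b2^m,$$
$$N=\lfloor K/n\rfloor,\quad T=\Big\lfloor\frac n{20}\log_2N\Big\rfloor,\quad M=100(m+1)2^T .$$
Then $n\le r$ and $D\le2r$, and $T$ is at least of the order claimed. We show that $T$ comparisons do not suffice.

*An unperturbed family.* Split variables $t_1,\dots,t_n$ into $b$ groups of size $m$. Let $\omega=(t_1,\dots,t_n,\lambda_1,\dots,\lambda_b)$ be uniform on $\Omega=\{1,\dots,M\}^{n+b}$, and define
$$\boldsymbol x(\omega)=\bigoplus_{a=1}^b\ \lambda_a\bigotimes_{j\in\text{group }a}(1,t_j)\in\mathbb R^D .$$
Let $F_{j,s}$ consist of the vectors whose summand containing slot $j$ has the factor $(1,s)$ in that slot. This subspace has codimension $2^{m-1}$ and dimension $(2b-1)2^{m-1}\le r$. It contains $\boldsymbol x(\omega)$ whenever $t_j=s$.

A *cell* is a subset of $\Omega$ defined by at most $T$ strict affine inequalities in $\boldsymbol x(\omega)$. By (F3), the number of cells is at most
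$$(2|\Omega|+1)^{(D+1)T}=\exp\big(O(r^4\ln^2N)\big).$$
Call a cell $\Gamma$ *large* if $v=\mathbb P(\Gamma)\ge2^{-T}/100$. For such a cell, put $p_j(s)=\mathbb P(\Gamma\mid t_j=s)$ and $\Lambda=N^{1/4}$.

The events $\{p_j(t_j)>\Lambda v\}$ are independent, and each has probability at most $1/\Lambda$. For large $C$, the probability that at least $n/4$ of them occur is at most $2^nN^{-n/16}\le v/100$. It follows that
$$\frac1n\sum_j\mathbb P\big(\Gamma\cap\{p_j(t_j)\le\Lambda v\}\big)\ge\tfrac34\cdot0.99\,v\ge0.74\,v .$$
Thus the function $s\mapsto\frac1n\sum_j\min\{p_j(s)/v,\Lambda\}$ takes values in $[0,\Lambda]$ and has mean at least $0.74$.

Draw $s_1,\dots,s_N$ independently and uniformly from $\{1,\dots,M\}$. By Hoeffding's inequality, the sample mean of this function is below $0.7$ with probability at most $e^{-0.003\sqrt N}$. For large $C$, a union bound lets us fix $s_1,\dots,s_N$ so that every large cell satisfies
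$$\frac1{nN}\sum_{j,k}\min\{p_j(s_k),\Lambda v\}\ge0.7\,v.\tag{5}$$

*The input distribution.* Choose a label $i=(j,k)$ uniformly, and then choose $\omega$ uniformly subject to $t_j=s_k$. Write $F_i=F_{j,s_k}$. By (5), for each large cell $\Gamma$ and each fixed label $i_0$, the event $\{\omega\in\Gamma,\ i\ne i_0\}$ has probability at least $0.7v-\Lambda v/N\ge0.69v$.

Consider a ternary decision tree of depth $T$ that queries nonzero affine functions of $\boldsymbol x(\omega)$. The coordinates of $\boldsymbol x(\omega)$ are distinct nonconstant monomials of degree at most $m+1$. By the Schwartz–Zippel lemma, each query vanishes on at most a fraction $(m+1)/M$ of $\Omega$.

Paths with only nonzero answers involve fewer than $2^T$ queries and end in at most $2^T$ cells. These cells cover at least $0.99$ of $\Omega$, and the large ones cover at least $0.98$. Under the input distribution, therefore,
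$$\mathbb P(\text{all answers are nonzero and the output is not }i)\ge0.69\cdot0.98>2/3.\tag{6}$$

*Perturbation.* Let $S_i=G_iF_i$, where the $G_i$ are generic matrices within $1/\nu$ of the identity. Add $K-nN$ further generic subspaces of the same dimension. Any $2b\le h$ of the subspaces meet only at the origin, since their codimensions sum to $D$. Moreover, each of the finitely many inputs $\boldsymbol w=G_i\boldsymbol x(\omega)$ lies only in $S_i$.

Suppose that $T$ comparisons suffice for every large $\nu$. Fixing the algorithm's randomness gives, for each $\nu$, a tree with error at most $1/3$ under the input distribution. Remove identically zero queries, pad each tree to depth $T$, and normalize the coefficients of its queries.

Along a subsequence, all queries converge and the leaf labels are constant. If $\boldsymbol x(\omega)$ receives only nonzero answers in the limiting tree, then $G_i\boldsymbol x(\omega)$ eventually follows the same path. By (6), the error eventually exceeds $2/3$, a contradiction. □

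## 4. APPLICATION TO LOCALIZATION AND SPACE PARTITIONS

The two theorems determine the cost of the full two-phase search.

**Corollary 4.1.** *Fix $\rho<1/2$, and let $K\ge2$, $2\le h\le r+1$, and $\varepsilon\le1/4$. For $\boldsymbol w$ in the union with $\|\boldsymbol w\|\le1$, consider returning, with probability $2/3$, a label in $I(\boldsymbol w)$ and an estimate within $\varepsilon$ of $\boldsymbol w$. The number of comparisons required in the worst case over families of $K$ subspaces of dimension at most $r$ and breadth at most $h$ is*
$$r\log(1/\varepsilon)+h\log K,$$
*up to factors polylogarithmic in $2r$.*

*Proof.* Run CUBISM a constant number of times. Then estimate each coordinate in an orthonormal basis of a returned subspace by (F2), shifting the thresholds randomly to avoid ties. This takes $O(r\log(2r/\varepsilon))$ further comparisons.

Conversely, the unit ball in $r$ dimensions contains at least $(2\varepsilon)^{-r}$ points at mutual distance above $2\varepsilon$. Hence $\Omega(r\log(1/\varepsilon))$ binary responses are needed. If $K\ge(2r)^C$, Theorem 3.1 supplies the second term after its inputs are rescaled. Otherwise $h\log K=O(r\log(2r))$, and the first term suffices. □

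The same method gives a deterministic geometric statement. Classical binary space partition bounds have an exponent proportional to the dimension [21]. For disjoint subspaces, the following exponent is polylogarithmic.

**Corollary 4.2.** *For any $K$ subspaces of dimension at most $r$ and breadth at most $h$, the ambient space has a recursive partition by hyperplanes into*
$$(2r)^{O(r)}K^{O(h\log^6(2r))}$$
*nonempty convex cells such that $I(\boldsymbol w)$ is constant on the part of the union in each cell. Each cut separates a hyperplane and its two open sides.*

*Proof.* Fix a map to $\mathbb R^d$ that is injective on every $S_i+S_j$. It preserves $I(\boldsymbol w)$ on the union. Run Algorithm 1 with a tracker that reads the exact signs of all the forms (3) in every view tried. These signs decide whether $A\boldsymbol w=0$ and determine its direction as in (4), so every epoch is good.

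Given the earlier epochs and the record of Lemma 2.4(b), the forms read in an epoch are fixed. By (F3) they have $2^{O(d\ell)}$ sign patterns. There are also $2^{O(d\ell)}$ records, so the decision tree has $2^{O(d\ell E)}$ reachable leaves. □

## 5. DISCUSSION

We have shown that exact subspace identification from paired comparisons needs no separation between the subspaces. Up to logarithms of the dimension, its worst-case cost per bit is the breadth of the family. For disjoint subspaces, comparisons therefore nearly attain the additive rate $r+\log K$ of real-valued sampling.

Several questions remain. For disjoint subspaces the coefficient of $\log K$ lies between $\log r$ and $\log^6r$, and we have not determined its exact order. A term of order $r$ is necessary for localization, but we have not shown that identification alone requires it. The bounds are worst-case for given $K$, $r$, and $h$, and particular families such as sparse vectors can be easier. Finally, our tracker stores exponentially many candidates, so the results concern the number of comparisons. Whether the same bound can be attained in polynomial time is open.

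## 6. REFERENCES

[1] K. Jamieson and R. Nowak, "Active ranking using pairwise comparisons," in *Proc. NeurIPS*, 2011.

[2] A. Massimino and M. Davenport, "As you like it: Localization via paired comparisons," *J. Mach. Learn. Res.*, vol. 22, 2021.

[3] G. Canal, A. Massimino, M. Davenport, and C. Rozell, "Active embedding search via noisy paired comparisons," in *Proc. ICML*, 2019.

[4] G. Canal, M. Connor, J. Jin, N. Nadagouda, M. O'Shaughnessy, C. Rozell, and M. Davenport, "The PICASSO algorithm for Bayesian localization via paired comparisons in a union of subspaces model," in *Proc. ICASSP*, 2020.

[5] N. Nadagouda, N. Ahad, M. Tucker, and M. Davenport, "Active query synthesis for preference learning," *arXiv:2605.26072*, 2026.

[6] T. Blumensath and M. Davies, "Sampling theorems for signals from the union of finite-dimensional linear subspaces," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

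[7] H. Reboredo, F. Renna, R. Calderbank, and M. Rodrigues, "Bounds on the number of measurements for reliable compressive classification," *arXiv:1607.02801*, 2016.

[8] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters, "Exponential decay of reconstruction error from binary measurements of sparse signals," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[9] D. Kane, S. Lovett, and S. Moran, "Generalized comparison trees for point-location problems," in *Proc. ICALP*, 2018.

[10] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan, "Point location and active learning: Learning halfspaces almost optimally," in *Proc. FOCS*, 2020.

[11] E. Elhamifar and R. Vidal, "Sparse subspace clustering: Algorithm, theory, and applications," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 35, 2013.

[12] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.

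[13] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[14] J. Bennett, A. Carbery, M. Christ, and T. Tao, "The Brascamp–Lieb inequalities: Finiteness, structure and extremals," *Geom. Funct. Anal.*, vol. 17, 2008.

[15] S. Aaronson, "Limitations of quantum advice and one-way communication," *Theory Comput.*, vol. 1, 2005.

[16] S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak, "Online learning of quantum states," in *Proc. NeurIPS*, 2018.

[17] K. Tsuda, G. Rätsch, and M. Warmuth, "Matrix exponentiated gradient updates for on-line learning and Bregman projection," *J. Mach. Learn. Res.*, vol. 6, 2005.

[18] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, 1994.

[19] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, 1987.

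[20] B. Chazelle, "Convex partitions of polyhedra: A lower bound and worst-case optimal algorithm," *SIAM J. Comput.*, vol. 13, 1984.

[21] M. Paterson and F. Yao, "Efficient binary space partitions for hidden-surface removal and solid modeling," *Discrete Comput. Geom.*, vol. 5, 1990.
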